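# Route Planning for Majority Certificates Has Approximation Threshold Θ(log log N)

Claude

*Autonomous unpublished manuscript*

## Abstract

CertBind recovers a retrieval query by taking the median over several routes in a connector graph. Its robustness is measured by the least number of edges that meet half of the routes, and its authors recommend maximizing this budget under hop and latency limits. We determine how well an efficient planner can do so. On inputs of length $N$, a deterministic polynomial-time algorithm comes within a factor $O(\log\log N)$ of the optimum. For some $c>0$, achieving the factor $c\log\log N$ is NP-hard, even on acyclic graphs. With only one limit, acyclic graphs admit the factor $O(\log^*N)$. If routes may cast unequal numbers of votes, the threshold for certified planning falls to the constant $2\ln2$. Unequal votes can also raise the optimum itself, by a factor whose worst-case order is $\log\log N$.

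## 1 Introduction

A graph of connectors between frozen encoders offers many routes from a query to a retrieval space. When a direct connector fails its audit, CertBind (Cao et al. 2026) returns the coordinate median of the outputs of a declared route family $\mathcal P$. Its certificate holds while fewer than $\kappa_{1/2}(\mathcal P)$ edges are corrupted, where $\kappa_{1/2}(\mathcal P)$ is the least number of edges meeting at least half of the routes.

Cao et al. study how to evaluate this budget for a given family. They also propose maximizing it under hop, latency and quality constraints, but give a method only for edge-disjoint routes without such limits. Disjointness can be very costly. Theorem 2 below yields graphs with exactly $m$ admissible routes, where every two routes share an edge and no three do. A disjoint family then has budget $1$, while the full family has budget at least $m/4$.

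We ask how close a polynomial-time planner can come to the best overlapping family. The difficulty is that each route casts one vote. A fractional solution may use weights of many magnitudes. Weights below $1/\log N$ can be imitated by sampling, which leaves about $\log\log N$ dyadic scales. A planner can keep the best single scale. We prove that, in the worst case, doing more than a constant factor better is NP-hard.

The paper has three results.

1. **A tight approximation threshold.** Under hop and latency limits, the best polynomial-time ratio is $\Theta(\log\log N)$ unless P = NP (Theorems 1 and 3).
2. **A separation between one limit and two.** On acyclic graphs with one limit, splicing routes gives the ratio $O(\log^*N)$ (Theorem 1). Two limits can realize any pattern of shared failures (Theorem 2).
3. **The value of unequal votes.** Vote weights improve the optimum by a factor $\Theta(\log\log N)$ in the worst case (Proposition 1). They reduce the threshold for certified planning to $2\ln2$ (Theorem 4).

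## 2 Related Work

**Bounded routes and interdiction.** Baier et al. (2010) study length-bounded flows and cuts. Guruswami et al. (2003) show that packing edge-disjoint bounded-length paths between two nodes of a digraph is NP-hard to approximate within $|E|^{1/2-\varepsilon}$. In our problem the planner chooses the congestion, so that bound does not transfer. Washburn and Wood (1995) solve the game of a path against an inspected edge by minimum cuts. Matuschke (2022) observes that fractional covers can be turned into random hitting sets at a loss of $1-1/e$. The $\ln2$ in Lemma 1 comes from the same classical coverage estimate.

**Equal and unequal weights.** The ratio that governs our problem is the set-system form of the Hall ratio of a graph, whose weighted counterpart is the fractional chromatic number. Dvořák, Ossona de Mendez and Wu (2020) separate these two graph parameters. Steiner (2024) shows that their largest ratio on $n$ vertices is $(\log n)^{1-o(1)}$. Proposition 1 is an elementary set-system example in the same spirit. Our main result concerns the complexity of approximating the unweighted quantity.

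**Multiscale reductions.** Levels of geometrically increasing size appear in the hardness of unique coverage (Demaine et al. 2008). Our reduction also uses multi-prover agreement as in Feige (1998), and extracts short label lists from dense sets as in Dinur et al. (2005). The graph realization adapts the convexity device of Behrend (1946) and Coppersmith and Elkin (2006). The rounding uses pessimistic estimators (Raghavan 1988).

We know of no earlier approximation algorithm or inapproximability bound for maximizing $\kappa_{1/2}$ under route limits.

## 3 Setting, Route Limits, and Planning Semantics

Let $G=(V,E)$ be a directed graph with terminals $s\ne t$. A *route* is a simple $s$–$t$ path. A *limit* gives each edge a nonnegative integer cost and bounds the total cost of a route. Hop count and latency are limits. A quality threshold on individual edges simply deletes edges.

A route is *admissible* if it obeys every limit, and we assume that one exists. The number of limits is fixed, and their bounds are written in unary. Let $N$ be the input length. Let $h$, with $4\le h\le N$, be a known integer upper bound on the number of edges of an admissible route. We write $\log$ for $\log_2$, and $\log^*$ for the iterated logarithm.

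A *family* is a nonempty set of admissible routes. A *weighted family* is a nonempty multiset of them, with multiplicities written in binary. For either kind, counting with multiplicity, put

$$
\kappa_{1/2}(\mathcal P)=\min\{|F| : F\subseteq E\text{ meets at least }|\mathcal P|/2\text{ routes of }\mathcal P\}.
$$

Let $\kappa^*$ be the maximum over families, and $\kappa_w^*$ the maximum over weighted families. A planner has *ratio* $\alpha$ if it returns a family with $\kappa^*\le\alpha\,\kappa_{1/2}(\mathcal P)$.

The *congestion* $\operatorname{cong}(\mathcal P)$ is the largest number of routes of $\mathcal P$ through one edge. The *spread* is

$$
\sigma(\mathcal P)=|\mathcal P|/\operatorname{cong}(\mathcal P).
$$

A *flow* gives admissible routes weights $f_p\ge0$ with $\sum_{p\ni e}f_p\le1$ for every edge $e$. Its value is $|f|=\sum_pf_p$, and $\nu$ is the maximum value.

An optimal rational flow of polynomial support can be found in polynomial time. Expand each node by the costs spent so far, and solve the flow linear program with one joint capacity constraint for all copies of each edge. Then decompose the solution into walks and remove their cycles.

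**Lemma 1 (Budget and spread).** Every family or weighted family $\mathcal P$ satisfies

$$
\sigma(\mathcal P)\le\nu,\qquad \kappa_{1/2}(\mathcal P)\ge\sigma(\mathcal P)/2.
$$

In polynomial time one can find a nonempty $\mathcal S\subseteq\mathcal P$ with $\kappa_{1/2}(\mathcal P)\le\lceil\sigma(\mathcal S)\ln2\rceil$. In particular,

$$
\kappa^*\le\kappa^*_w\le\lceil\nu\ln2\rceil. \tag{1}
$$

**Proof.** Dividing the multiplicities by the congestion gives a flow of value $\sigma(\mathcal P)$. Any $b$ edges meet at most $b\operatorname{cong}(\mathcal P)$ routes, which gives the second inequality.

Now repeatedly delete all routes through a most loaded edge. Let $\mathcal S$ have the largest spread among the nonempty families encountered, including $\mathcal P$. Each step deletes at least a fraction $1/\sigma(\mathcal S)$ of the remaining routes. After $\lceil\sigma(\mathcal S)\ln2\rceil$ steps, at most half of $\mathcal P$ remains. ∎

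| Votes | Limits | Graphs | Polynomial-time ratio |
|---|---|---|---|
| Equal | One | Acyclic | $O(\log^*N)$ |
| Equal | Two or more | Acyclic or general | $\Theta(\log\log N)$ |
| Weighted | Two or more | Acyclic or general | $2\ln2$ for the certified budget, up to an additive $1$ |

*Table 1. The last two rows are optimal unless P = NP.*

## 4 Path-Scale Planning from Fractional Flows

By Lemma 1, it suffices to turn an optimal flow into a set of routes with large spread.

**Theorem 1 (Planning algorithms).** There are deterministic polynomial-time algorithms that return a family $\mathcal P$ with the following guarantees.

1. For any graph and any fixed number of limits,
$$
\kappa_{1/2}(\mathcal P)\ge\frac{\nu}{4\lceil\log\log h\rceil+24}.
$$
2. For an acyclic graph with one limit, $\kappa_{1/2}(\mathcal P)=\Omega(\nu/\log^*h)$.

By (1), their ratios are $O(\log\log h)$ and $O(\log^*h)$, even when measured against $\kappa_w^*$.

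Both parts use one rounding step. Two routes *join* at an edge $e$ if $e$ is the first edge of a maximal common subpath. Let $c(p,q)$ be the number of edges at which $p$ and $q$ join, so that $c(p,p)=1$. The *degree* of a flow $f$ is

$$
\max_{p:\,f_p>0}\ \sum_q c(p,q)f_q .
$$

Every flow has degree at most $h$, since each edge of $p$ carries weight at most $1$.

**Lemma 2 (Rounding).** Let $d\ge1$ be an integer. Let $g$ be a nonzero flow with all weights at most $1/d$ and degree at most $2^{d+1}$. A family of spread at least $|g|/12$ can be found deterministically in polynomial time.

**Proof.** Select each route $p$ independently with probability $dg_p$, and let $X_p$ indicate its selection. Call an edge overloaded if more than $6d$ selected routes use it. Discard every selected route that contains an overloaded edge. The survivors have congestion at most $6d$.

Suppose $p$ is discarded, and let $e$ be its first overloaded edge. Some selected $q\ne p$ joins $p$ at $e$. This is clear if $e$ is the first edge of $p$. Otherwise $e$ carries more selected routes than the preceding edge of $p$, so one of them avoids that edge. Besides $p$ and $q$, at least $6d-1$ selected routes use $e$.

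The number of survivors is therefore at least

$$
Y=\sum_pX_p-2^{1-6d}\sum_{(p,q,e)}X_pX_q\prod_{\substack{r\ni e\\ r\ne p,q}}(1+X_r),
$$

where the second sum is over ordered pairs $p\ne q$ and edges $e$ at which they join. Each product has expectation at most $\exp(d)\le4^d$. Using the degree bound and $d\le2^{d-1}$,

$$
\mathbb EY\ge d|g|\bigl(1-2^{1-6d}\cdot d\,2^{d+1}\cdot4^d\bigr)\ge d|g|\bigl(1-2^{1-2d}\bigr)\ge d|g|/2.
$$

Conditional expectations of $Y$ are computable in polynomial time. Fixing the indicators one at a time gives at least $d|g|/2$ survivors, and hence spread at least $|g|/12$. ∎

**Proof of Theorem 1, part 1.** Let $f$ be an optimal flow and $k=\lceil\log\log h\rceil$. For $1\le j\le k$, let $\mathcal P_j$ consist of the routes with $2^{-j}<f_p\le2^{1-j}$, and let $\nu_j$ be their total weight. Then $|\mathcal P_j|\ge2^{j-1}\nu_j$ and the congestion is below $2^j$. So each nonempty $\mathcal P_j$ has spread at least $\nu_j/2$.

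The remaining weights satisfy the hypotheses of Lemma 2 with $d=2^k$, because $h\le2^d$. If $\sigma$ is the best spread among all these candidates, then $\nu\le(2k+12)\sigma$. Lemma 1 completes the proof. ∎

For part 2, we show that routes which join often can be spliced into many distinct routes.

**Lemma 3 (Splicing).** Suppose $G$ is acyclic and there is one limit. Given a flow $f$ of degree at most $\Delta$ and an integer $d\ge1$, one can compute in polynomial time two flows $f'$ and $g$ such that:

1. $|f|\le|f'|+2|g|$;
2. $f'$ is a restriction of $f$ and has degree at most $d+1$;
3. $g$ has all weights at most $1/d$ and degree at most $2\Delta$.

**Proof.** Consider the joins $(\{p,q\},e)$ of distinct routes in the support of $f$, in any order. Give each join the largest weight allowed by two rules. Its weight is at most $f_pf_q/d$, and the total weight of the joins involving any route $p$ is at most $f_p$. Call $p$ saturated if this total ends up equal to $f_p$.

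Let $f'$ be the restriction of $f$ to the unsaturated routes. Every join between unsaturated routes received the full weight $f_pf_q/d$. Thus $\sum_{q\ne p}c(p,q)f'_q<d$ for each unsaturated $p$, which proves claim 2.

At a join $(\{p,q\},e)$, we may follow $p$ through $e$ and then continue along $q$, or do the reverse. Both splices are routes, since $G$ is acyclic. Their costs add up to the costs of $p$ and $q$, so at least one is admissible. Put the weight of the join on that splice, and let $g$ be the sum of these contributions.

A splice uses only edges of its two parents. Hence the load of $g$ on an edge is at most that of $f$, and $g$ is a flow. The saturated routes have total weight at most $2|g|$, which proves claim 1.

Fix a route $r$. If $r$ is a splice that begins along $p$ and ends along $q$, then $p$ contains the first edge of $r$ and $q$ contains its last edge. Each ordered pair $(p,q)$ produces $r$ from at most one join. Indeed, two joins occur in the same order on $p$ and $q$, and equal splices would force $p$ and $q$ to agree between them. Therefore

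$$
g_r\le\frac1d\Bigl(\sum_{p\ni\,\mathrm{first}(r)}f_p\Bigr)\Bigl(\sum_{q\ni\,\mathrm{last}(r)}f_q\Bigr)\le\frac1d .
$$

Finally, a subpath of $x$ and a subpath of $y$ share at most $c(x,y)$ maximal subpaths. If $r$ has parents $p,q$ and $r'$ has parents $p',q'$, it follows that

$$
c(r,r')\le\sum_{x\in\{p,q\}}\ \sum_{y\in\{p',q'\}}c(x,y).
$$

Sum this inequality over all joins with their weights, taking $r'$ to be the chosen splice. The joins involving $y$ have total weight at most $f_y$, so $\sum_{r'}c(r,r')g_{r'}\le2\Delta$. ∎

**Proof of Theorem 1, part 2.** Start with an optimal flow and $\Delta=h$. While $\Delta>4$, apply Lemma 3 with $d=\lceil\log\Delta\rceil$, set $g$ aside, and continue with $f'$ and $\Delta=d+1$. This stops after $k=O(\log^*h)$ rounds.

Lemma 2 applies to every nonzero flow set aside, since $2\Delta\le2^{d+1}$ in its round. It also applies to the final flow, if nonzero, with $d=1$. The best resulting spread $\sigma$ satisfies $\nu\le12(2k+1)\sigma$. Apply Lemma 1. ∎

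**Design consequence.** Both planners also deliver the bound $\kappa_{1/2}(\mathcal P)\ge\sigma(\mathcal P)/2$. An operator can check it by counting the routes on each edge.

## 5 Graph-Scale Realization of Shared Failures

With two limits, one splice may be too long and the other too slow. This can exclude every unintended route.

A *set system* consists of items $1,\dots,m$ and *resources* $Z_1,\dots,Z_\ell\subseteq[m]$ whose union is $[m]$.

**Theorem 2 (Two limits realize every incidence pattern).** Given a set system, one can construct in polynomial time a simple acyclic graph with positive integer latencies, a hop limit and a latency limit such that:

1. the admissible routes correspond bijectively to the items;
2. each $Z_i$ is the set of admissible routes through one designated edge;
3. every other edge lies on exactly one admissible route.

In particular, a nonempty set $S$ of items has congestion $\max_i|S\cap Z_i|$.

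**Proof.** Create $\ell$ layers of vertex-disjoint edges. Layer $i$ has one edge shared by the items of $Z_i$, and a private edge for each other item. Give each item $\ell+1$ private *links*, which lead from $s$ through its layer edges in order and then to $t$.

Put $M=\ell m$ and $x_p=p+Mp^2$. The first $\ell$ links of item $p$ receive offset $x_p$, and its last link receives offset $-\ell x_p$. An $s$–$t$ path uses links of some items $p_0,\dots,p_\ell$, and its total offset is

$$
\sum_{i<\ell}(p_i-p_\ell)+M\sum_{i<\ell}(p_i^2-p_\ell^2).
$$

The first sum has absolute value below $M$. If the total is zero, both sums therefore vanish, and

$$
\sum_{i<\ell}(p_i-p_\ell)^2=\sum_{i<\ell}(p_i^2-p_\ell^2)-2p_\ell\sum_{i<\ell}(p_i-p_\ell)=0.
$$

So the paths of total offset zero are exactly the $m$ intended ones.

Let $\Lambda=\ell x_m+2$. Replace each link of offset $o$ by a path with $\Lambda+o\ge2$ edges and total latency $3\Lambda-o$. Positive integer latencies are possible because $3\Lambda-o\ge\Lambda+o$. Give the layer edges latency $1$.

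The hop limit $\ell+(\ell+1)\Lambda$ says that the total offset is at most zero. The latency limit $\ell+3(\ell+1)\Lambda$ says that it is at least zero. All numbers are polynomial in $\ell m$. ∎

**Proposition 1 (Price of equal votes).** Every instance satisfies $\kappa^*_w/\kappa^*=O(\log\log N)$. There are arbitrarily large acyclic instances with hop and latency limits for which $\kappa^*_w/\kappa^*=\Omega(\log\log N)$.

**Proof.** The upper bound follows from Theorem 1 and (1).

For the lower bound, take levels $j=1,\dots,J$. Level $j$ has $J2^j$ items, and every $2^j$-element subset of it is a resource. Theorem 2 gives an instance with $\log\log N=O(J)$. Multiplicity $2^{J-j}$ on level $j$ gives spread $J^2$, so $\kappa^*_w\ge J^2/2$.

Now let $S$ be a set of items with congestion $D$. The levels with $2^j\le D$ have at most $2JD$ items in total. Every other level contains at most $D$ items of $S$, because any $D+1$ of its items lie in one resource. Thus every family has spread at most $3J$, and Lemma 1 gives $\kappa^*\le3J$. ∎

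## 6 Multiscale Hardness of Equal-Vote Planning

In Proposition 1, no family benefits from many levels at once. We now build levels that can be combined if and only if a given formula is satisfiable.

**Theorem 3 (Matching hardness).** There is a constant $c>0$ such that, unless P = NP, no polynomial-time algorithm does either of the following on all large inputs:

1. estimate $\kappa^*$ within a factor $c\log\log N$;
2. return a family with ratio $c\log\log N$.

This holds for simple acyclic graphs with one hop limit and one latency limit.

A *projection game* is a bipartite graph with edge set $\mathcal E$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling. We use the following result.

**Projection-game theorem (Moshkovitz and Raz 2010).** For $\delta=\delta(n)\in(0,1/2]$, 3SAT on inputs of length $n$ reduces to distinguishing projection games of value $1$ from those of value at most $\delta$. The games satisfy

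$$
|\mathcal E|\le n^{1+o(1)}\delta^{-O(1)},\qquad \log|\Sigma|\le\delta^{-O(1)},\qquad |\Sigma'|\le\delta^{-O(1)}.
$$

The reduction takes time polynomial in $n$, $1/\delta$ and $|\Sigma|$.

Let $n$ be large. For a small constant $c_0>0$ chosen below, set

$$
J=\lfloor c_0\log\log n\rfloor,\qquad \delta=2^{-3J},\qquad L=2J^22^J .
$$

### Stars

A *star* on a set of *blocks* consists of $J$ distinct blocks, each with a map $\Sigma\to\Sigma'$. A labeling of these blocks by elements of $\Sigma$ is *agreeing* if the $J$ images are all equal.

**Lemma 4 (Stars with disjoint lists).** From the game, one can construct in polynomial time a set of $B$ blocks and a collection of stars such that:

1. If the value is $1$, some labeling of all blocks is agreeing on every star.
2. Suppose the value is at most $\delta$. Let $R$ be a set of at least $B/J$ blocks, each given a list of at most $L$ labels. Then some star lies within $R$, and the images of its $J$ lists are pairwise disjoint.

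**Proof.** Put $T=4J^2$. The blocks are the pairs $(\beta,i)\in\mathcal E\times[T]$, so $B=T|\mathcal E|$.

A *leaf* at a right vertex $v$ is a pair of edges $(e,\beta)$, where $e=(u,v)$ and $\beta$ also has left endpoint $u$. The *natural law* at $v$ gives this leaf probability $1/(\deg u\deg v)$.

Choose a polynomially bounded prime $Q>|\mathcal E|^2+T$. Make a table $\lambda_v$ of leaves, indexed by $\mathbb F_Q$, in which a leaf of probability $\rho$ appears $\lfloor Q\rho\rfloor$ or $\lceil Q\rho\rceil$ times. Since $Q\rho\ge1$, its frequency lies between $\rho/2$ and $2\rho$.

For each $v$ and each $x,y\in\mathbb F_Q$, form a $T$-tuple as follows. If $\lambda_v(x+iy)=(e_i,\beta_i)$, position $i$ holds the block $(\beta_i,i)$ with the map $\pi_{e_i}$. Any $J$ positions of a tuple form a star. There are polynomially many stars, since $T^J=n^{o(1)}$.

For claim 1, take a labeling that satisfies the game, and give $(\beta,i)$ the label of the left endpoint of $\beta$.

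For claim 2, give empty lists to the blocks outside $R$. Choose $v$ with probability proportional to its degree, and choose $x,y$ uniformly. Under the natural law, $\beta$ would be uniform on $\mathcal E$. The expected number of positions in $R$ is therefore at least $|R|/(2|\mathcal E|)\ge2J$. This number never exceeds $T$, so it is at least $J$ with probability at least $J/T=1/(4J)$.

Fix positions $i\ne i'$. Draw $v$ as above, and draw two independent natural leaves $(e,\beta)$ and $(e',\beta')$ at $v$. Let $\theta$ be the probability that the $\pi_e$-image of the list of $(\beta,i)$ meets the $\pi_{e'}$-image of the list of $(\beta',i')$.

To bound $\theta$, label the game at random. Each left vertex picks a uniform incident edge $\beta$ and a uniform label from the list of $(\beta,i)$. Each right vertex picks a natural leaf $(e',\beta')$ and applies $\pi_{e'}$ to a uniform label from the list of $(\beta',i')$. An empty list yields an arbitrary label. The expected fraction of satisfied edges is at least $\theta/L^2$. Hence $\theta\le L^2\delta$.

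In our tuple, the indices $x+iy$ and $x+i'y$ are independent and uniform. So the two list images meet with probability at most $4L^2\delta$. The probability that some pair of images meets is at most

$$
2T^2L^2\delta=128J^82^{-J}<\frac1{4J}
$$

for large $n$. Some tuple therefore has $J$ positions in $R$ and pairwise disjoint list images. ∎

### Items

Let $r=\max\{1,\lceil\log|\Sigma|\rceil\}$, and let $\mathbb K$ be the smallest field of characteristic $2$ with at least $rL$ elements. Identify the labels with distinct polynomials over $\mathbb K$ of degree less than $r$.

A *seed* is a pair $\omega=(x,\alpha)\in\mathbb K^2$. The number of seeds is

$$
A=|\mathbb K|^2=2^{O(J)}.
$$

For $1\le j\le J$, let $H_{j,\omega}(a)\in\{0,1\}^j$ be the first $j$ coordinates of $\alpha\cdot a(x)$ in a fixed $\mathbb F_2$-basis of $\mathbb K$. Distinct labels $a,a'$ agree at fewer than $r$ points $x$. At any other point, $\alpha(a(x)-a'(x))$ is uniform. Thus

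$$
\Pr_\omega\bigl[H_{j,\omega}(a)=H_{j,\omega}(a')\bigr]\le2^{-j}+1/L. \tag{2}
$$

At each level $j\in[J]$, each block has $2^jA$ items $(\omega,y)$, one for each seed $\omega$ and each $y\in\{0,1\}^j$. A label $a$ of the block *matches* this item if $H_{j,\omega}(a)=y$. Every label matches exactly $A$ items of its block at every level.

**Lemma 5 (Short lists).** Let $X$ be a set of level-$j$ items of one block. Fewer than $L$ labels match more than $2^{-j}|X|+A/J$ items of $X$.

**Proof.** This is the Johnson-bound argument from coding theory. For a label $a$, define the vector

$$
\psi_a(\omega,y)=\mathbf 1\{H_{j,\omega}(a)=y\}-2^{-j}.
$$

The label matches $2^{-j}|X|+\langle\psi_a,\mathbf 1_X\rangle$ items of $X$. Also,

$$
\langle\psi_a,\psi_{a'}\rangle=\sum_\omega\bigl(\mathbf 1\{H_{j,\omega}(a)=H_{j,\omega}(a')\}-2^{-j}\bigr).
$$

This is at most $A$ when $a=a'$, and at most $A/L$ otherwise, by (2).

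Suppose $k\ge1$ labels exceed the threshold. Apply Cauchy–Schwarz to $\mathbf 1_X$ and the sum of their vectors. Since $|X|\le2^JA$,

$$
(kA/J)^2<2^JA\,(kA+k^2A/L).
$$

Dividing by $2^Jk^2A^2$ gives $2/L<1/k+1/L$, so $k<L$. ∎

### Proof of Theorem 3

At each level $j$, introduce two kinds of resources.

- A *block resource* consists of all level-$j$ items of one block.
- A *star resource* is any set $Z$ of level-$j$ items from the blocks of one star such that every agreeing labeling of that star matches at most $4A$ items of $Z$.

Realize this set system by Theorem 2.

**Size.** For each level and star there are at most $2^{J2^JA}$ sets $Z$ to consider, and at most $|\Sigma|^J$ labelings to test. Both numbers are $2^{2^{O(J)}}$, with an implied constant independent of $c_0$. Choose $c_0$ so that they are at most $n$. The reduction then takes polynomial time. In particular $N\le n^{O(1)}$, and so $J=\Omega(\log\log N)$.

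**Satisfiable formulas.** Take the labeling from Lemma 4(1), and let $S$ consist of all items it matches at all levels. Then $|S|=JBA$. A block resource contains $A$ items of $S$, and a star resource contains at most $4A$. By Lemma 1,

$$
\kappa^*\ge JB/8. \tag{3}
$$

**Unsatisfiable formulas.** Let $S$ be any nonempty set of items, and let $D$ be its congestion. We show that $|S|\le4BD$.

The levels with $2^jA\le D$ contain at most $2BD$ items in total, by summing a geometric series.

Fix a level with $2^jA>D$. Put $z=\lfloor D/J\rfloor+1$, and call a block *rich* if it has at least $z$ items of $S$ at this level. We claim that fewer than $B/J$ blocks are rich.

Suppose otherwise. In each rich block, choose exactly $z$ such items. Give the block the list of labels that match more than $2^{-j}z+A/J$ of the chosen items. By Lemma 5, each list has fewer than $L$ labels. By Lemma 4(2), some star of rich blocks has pairwise disjoint list images.

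Let $Z$ consist of the $Jz$ chosen items of this star. In an agreeing labeling, at most one block has a label from its own list, since two such labels would have a common image. That label matches at most $A$ items. Each other label matches at most $2^{-j}z+A/J$. The total number of matched items of $Z$ is at most

$$
A+J\bigl(2^{-j}z+A/J\bigr)\le2A+2^{-j}(D+J)\le4A,
$$

where we used $D<2^jA$ and $J\le A$. Thus $Z$ is a star resource. But $Z\subseteq S$ and $|Z|=Jz>D$, which contradicts the definition of $D$. This proves the claim.

At this level, a rich block has at most $D$ items of $S$ because of its block resource. Every other block has at most $D/J$. The level therefore contributes at most $2BD/J$ items. Summing over all levels gives $|S|\le4BD$.

So every family has spread at most $4B$, and Lemma 1 gives

$$
\kappa^*\le\lceil4B\ln2\rceil\le3B. \tag{4}
$$

**The gap.** Bounds (3) and (4) differ by the factor $J/24=\Omega(\log\log N)$. This proves part 1.

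For part 2, a planner with ratio below $J/24$ returns a family of budget greater than $3B$ whenever the formula is satisfiable. Lemma 1 then finds a subfamily of spread greater than $4B$ in polynomial time. No such subfamily exists when the formula is unsatisfiable. Since spread is easy to compute, this decides 3SAT. ∎

## 7 From Equal Votes to Weighted Certificates

The recovery proof of Cao et al. needs a strict majority of clean outputs and a bound on their largest residual. Repeating a route does not change the largest residual. Their certificate therefore holds for a weighted family with the weighted coordinate median, and each distinct route is still evaluated only once.

To declare a corruption budget, the operator also needs a lower bound on $\kappa_{1/2}$. A *certified planner* returns a weighted family $\mathcal P$ together with a number $a\le\kappa_{1/2}(\mathcal P)$.

**Theorem 4 (Exact threshold with weighted votes).**

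1. A polynomial-time certified planner achieves $\kappa_w^*\le(2\ln2)\,a+1$.
2. Fix $\varepsilon\in(0,1)$ and $C\ge0$. Unless P = NP, no polynomial-time certified planner achieves $\kappa_w^*\le(2\ln2-\varepsilon)\,a+C$, even on acyclic graphs with hop and latency limits.

**Proof.** Clearing the denominators of an optimal flow gives a weighted family of spread $\nu$. Return it with $a=\lceil\nu/2\rceil$. Lemma 1 proves part 1.

For part 2 we use the gap established by Feige (1998, proof of Theorem 5.3). For every $\gamma>0$, given a set system and an integer $k$, it is NP-hard to distinguish two cases:

- (a) some $k$ resources cover all items;
- (b) any $k$ resources leave at least a fraction $1/e-\gamma$ of the items uncovered.

We may take $k$ larger than any fixed constant, since smaller values can be handled by enumeration. Apply Theorem 2 and compute $\nu$. Case (a) implies $\nu\le k$, so we may assume this inequality.

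In case (a), choose $\lceil k/2\rceil$ of the covering edges uniformly at random. Each route is met with probability at least $1/2$. By averaging, $\kappa_w^*\le\lceil k/2\rceil$, and hence $a\le(k+1)/2$.

In case (b), let $b$ be the budget of the family of all admissible routes. Suppose first that $b\le k$. Take $b$ edges that meet half the routes, and add $k-b$ edges greedily. Every subfamily has spread at most $\nu\le k$, so each added edge meets at least a fraction $1/k$ of the remaining routes. The routes through any edge lie in one resource. Therefore

$$
\tfrac12\,e^{-(k-b)/k}\ge1/e-\gamma,
\qquad\text{that is,}\qquad
b\ge k\ln(2-2e\gamma).
$$

The last inequality also holds when $b>k$. The proposed planner would thus return

$$
a\ge\frac{k\ln(2-2e\gamma)-C}{2\ln2-\varepsilon}.
$$

For small $\gamma$ and large $k$, this exceeds $(k+1)/2$ and distinguishes the two cases. ∎

**Design consequence.** Using an optimal flow as the vote weights keeps the form of the retrieval certificate. It certifies about $72\%$ of the best weighted budget when that budget is large.

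## 8 Scope and Open Questions

The results concern median recovery with unit corruption costs and unary route limits. They are worst-case statements, and the constant in Theorem 3 is not optimized. They do not address how the choice of routes affects the calibrated recovery radius.

We prove no lower bound for a single limit. It remains open whether the ratio $O(\log^*N)$ can be made constant, and whether it extends to graphs with directed cycles. The proof of Lemma 3 uses acyclicity to ensure that different joins give different routes.

## 9 Conclusion

Under hop and latency limits, the majority path-transversal budget can be maximized within a factor of order $\log\log N$, and no smaller order is possible unless P = NP. On acyclic graphs, this hardness depends on having both a second limit and equal votes. Removing one limit gives the ratio $O(\log^*N)$, while allowing vote weights gives the sharp constant $2\ln2$ for certified planning.
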